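# Multi-turn Nash Learning Maximizes Nash Welfare When Conversation Length Is Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-turn reinforcement learning from preferences seeks a Nash policy, one that no other policy beats when whole conversations are compared. How much reward does this policy give the raters? With a single turn it is majoritarian, and 51% of the raters can take everything. We prove that in long conversations of random length it is proportionally fair. Consider any communicating MDP and any population of raters, each with an unknown nonnegative additive reward and unknown comparison noise. If the length is geometric with mean $H$, every Nash policy maximizes the product of the raters' expected rewards, up to an additive $O(H^{2/3})$ per rater. Against rapidly mixing policies the slack is $O(\sqrt H)$, which is tight up to a factor $\sqrt{\log H}$. No bound depends on the number of states, actions or raters. When the raters share one reward, the Nash policy loses only $O(1)$ of it, whereas with a fixed length the worst-case loss is $\Theta(\sqrt H)$.

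## 1 Introduction

A conversational agent serves people who want different things, and it usually learns about them from anonymous comparisons. A comparison tells us which of two conversations a rater liked more. It does not tell us by how much.

Nash learning works directly with this signal, and looks for a policy that wins at least half of the comparisons against every opponent [Munos et al., 2024; Swamy et al., 2024]. Shani et al. [2024] formulated this objective for multi-turn conversations and proved that their algorithm, MTPO, converges to its regularized solution. In one experiment, MTPO also earned as much reward as an algorithm that observed the reward.

Still, a high win rate is only a proxy for serving the raters. It can favor a policy that gambles reward away in order to finish slightly ahead. It can also favor a policy that ignores a large minority. This paper asks what the multi-turn Nash policy delivers in expected reward.

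**Contributions.** The answer depends on whether the two compared conversations have independent random lengths. Let $V_u(\pi)$ be the expected reward of rater $u$. Our main result (Theorem 4.3) is that, with geometric lengths, every Nash policy $\pi$ satisfies

$$\mathbb E_u\left[\frac{(V_u(\pi')-\Delta)_+}{V_u(\pi)+\Delta}\right]\le 1\qquad\text{for every policy }\pi',$$

where $\Delta=o(H)$. Up to this slack, the inequality is the first-order condition of the Nash bargaining solution. So MTPO, with no reward model and no rater identities, gives every group its proportional share.

The result extends to approximate equilibria and to users whose departure depends on the conversation. For other smooth length distributions it holds up to an explicit factor. Section 5 studies the dependence on $H$, summarized below for bounded diameter and noise.

| | Fixed length $H$ | Geometric length, mean $H$ |
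|---|---|---|
| Shared reward: reward lost | $\Theta(\sqrt H)$ | $O(1)$ |
| Any population: slack $\Delta$ against rapidly mixing policies | $\Theta(H)$ | $\tilde\Theta(\sqrt H)$ |
| Any population: slack $\Delta$ against all policies | $\Theta(H)$ | $O(H^{2/3})$ |

**Related work.** Most theory for Nash learning concerns computing or learning the equilibrium [Shani et al., 2024; Tiapkin et al., 2025; Nan et al., 2026]. The single-turn equilibrium is a maximal lottery and therefore follows majorities [Maura-Rivero et al., 2025].

The closest welfare guarantee is due to Gölz et al. [2025]. For Bradley–Terry raters, they show that Nash learning approximates average utility within a factor proportional to the ratio of utility range to noise, and that this is optimal. For conversations with $H$ turns, that factor is of order $H$. Ebadian et al. [2022] show that rankings of $m$ alternatives yield proportional fairness only within a factor $\Theta(\log m)$. Our factor of one avoids these barriers because rewards add up over turns and the benchmark is scale-invariant.

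Other approaches obtain fairness by using individual rewards [Zhong et al., 2024; Alamdari et al., 2024] or by changing the aggregation rule [Kim et al., 2025]. Zhang and Ying [2025] design an algorithm for a single reward with an unknown link function. We analyze the existing objective.

Two classical results anticipate our conclusion. Coughlin and Nitzan [1981] show that competing candidates maximize Nash welfare if voters are *assumed* to vote with probabilities proportional to their utilities. Bell and Cover [1980] show that log-optimal investment, with an initial fair randomization, is optimal when the aim is to end up richer than an opponent. Here raters may be noiseless, and policies may watch the running totals and gamble on them. Our proof is different: it combines deviations that insert a digression with an entropy inequality. The lower bound in Theorem 5.1(b) adapts the gambling incentive identified by Seel and Strack [2013].

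## 2 Preliminaries

**Markov decision process.** The environment has finite sets of states, actions and user replies, and starts in state $x_1$. Taking action $y$ in state $x$ produces a reply and a next state, $(o,x')\sim p(\cdot\mid x,y)$. The state summarizes what matters for the future. Policies may randomize and may use the entire history.

We assume that the diameter [Jaksch et al., 2010] is at most $D\ge1$. That is, for every target state, some stationary policy reaches it from every state within $D$ turns in expectation. In a dialogue, this means that the agent can change the subject and come back.

**Conversation length.** A conversation consists of the first $T\in\{0,1,2,\dots\}$ turns of a run. The length $T$ is independent of the run and is not announced in advance. We write

$$\nu(t)=\Pr[T=t],\qquad \bar\nu(t)=\max_{s\ge t}\nu(s),\qquad H=\mathbb E T\in[1,\infty).$$

The length is *geometric* if $\nu(t)=(1-\gamma)\gamma^t$ with $\gamma=H/(H+1)$. This is the usual discounted setting.

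**Preference game.** As in Shani et al. [2024], $\mathcal P(\pi\succ\pi')$ is the probability that a conversation of $\pi$ is preferred to an independent conversation of $\pi'$. A policy $\pi$ is *$\varepsilon$-Nash* if $\mathcal P(\pi'\succ\pi)\le\frac12+\varepsilon$ for all $\pi'$, and *Nash* if this holds with $\varepsilon=0$. A Nash policy exists by the minimax theorem, because the payoff is bilinear and continuous on the compact convex set of laws of runs.

### 2.1 Nash welfare and proportional fairness

Raters $u$ form a finite population with positive weights $w_u$ summing to one, and $\mathbb E_u$ denotes the weighted average. The *Nash welfare* of a vector of values is $\prod_uV_u^{w_u}$. Over a compact convex set containing a positive vector, its maximizer $V^\star$ is the *Nash bargaining solution* [Nash, 1950]. It is characterized by *proportional fairness* [Kelly, 1997]:

$$\mathbb E_u[V_u/V^\star_u]\le1\quad\text{for every feasible }V.$$

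This implies the *core* property [Fain et al., 2016]: no group could make all its members better off with a share of the resources equal to its weight.

## 3 Preferences from a Population of Raters

Rater $u$ receives a reward $r_u(x,y,o)\in[0,1]$ in each turn. Let $R_u(t)$ be the total over the first $t$ turns, and let $V_u(\pi)=\mathbb E_\pi R_u(T)$.

In a comparison, a random rater gives each conversation the score $R_u(T)+\zeta$ and picks the higher one, breaking ties by a fair coin. The noise $\zeta$ is drawn independently for each conversation. Its law may depend on $u$ and is arbitrary subject to $\mathbb E e^{|\zeta|/b}\le e$, which implies $\mathbb E|\zeta|\le b$. Gumbel noise gives the Bradley–Terry model on summed rewards [Christiano et al., 2017], and Gaussian noise gives the Thurstone model. We write $b=0$ for noiseless raters.

**Shared vs. independent lengths.** Take one state, two actions and two noiseless raters with weights $0.51$ and $0.49$. Rater $i$ receives reward one whenever action $i$ is played. Suppose both conversations have the same length. Any conversation containing action 2 then wins with probability $0.49$ against the policy that always plays action 1. Hence every Nash policy gives rater 2 nothing.

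Now let the lengths be independent and geometric. Heuristically, policies that earn at constant rates $g$ and $g'$ are compared through $\Pr[gT>g'T']\approx g/(g+g')$. This is the voting rule of Coughlin and Nitzan, and it suggests a 51:49 split. The difficulty is that neither the equilibrium nor its challengers need earn at a constant rate.

**Steady policies.** A policy is *$M$-steady with rates $(g_u)$* if, from every initial state and for all $u,t,n$,

$$\big|\mathbb E[R_u(t+n)-R_u(t)\mid\text{first }t\text{ turns}]-ng_u\big|\le M.$$

In particular $|V_u-Hg_u|\le M$. A stationary policy with mixing time $\tau$ is $O(\tau)$-steady. We need two facts about such policies (proofs in Appendix A).

**Lemma 3.1.** *For every policy $\pi'$ and integer $k\ge1$, there is a $2(k+2D)$-steady policy whose rates satisfy $g_u\ge V_u(\pi')/H-k/H-2D/k$ for all $u$.*

**Lemma 3.2.** *Let $N$ be geometric and independent of a run. Suppose that for every $t$,*

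$$\mathbb E[R_u(t+N)-R_u(t)\mid\text{first }t\text{ turns}]\in[\beta,\beta+M],\qquad\beta>0.$$

*Then $\Pr[R_u(N)>z]\ge\frac{\beta}{\beta+M+1}e^{-z/\beta}$ for all $z\ge0$.*

**Remark 3.3 (Sessions of arbitrary tasks).** Any finite episodic task fits this model when raters compare sessions consisting of a random number of episodes. Treat an episode as one turn of a one-state MDP whose actions are the deterministic policies of the task. Then $D=1$, and every stationary policy is $0$-steady.

## 4 Welfare in the multi-turn setting

**The value of a bonus.** Fix a policy $\pi$ and a rater $u$. Let $Z_t=R_u(t)+\zeta$ along a run of $\pi$, and let $Z=Z_T$. A conversation with score $z$ beats $\pi$ with probability

$$F(z)=\Pr[Z<z]+\tfrac12\Pr[Z=z],$$

and $\mathbb EF(Z)=\frac12$. Let $B$ be an independent exponential variable with mean $\beta$. Adding $B$ to the score raises the winning probability by

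$$h(z)=\mathbb EF(z+B)-F(z)=\mathbb E\Big[e^{-(Z-z)/\beta}\big(\mathbf 1\{Z>z\}+\tfrac12\mathbf 1\{Z=z\}\big)\Big].$$

If a rater receives little reward, that rater's scores are crowded together, so a bonus overturns many comparisons. The next lemma quantifies this for an arbitrary distribution of scores. All proofs for this section are in Appendix B.

**Lemma 4.1.** *For every integrable $Z$ and every probability density $f$,*

$$\mathbb E\log h(Z)\ge\log\beta+\mathbb E\log f(Z-B).\tag{1}$$

*In particular, for the score of rater $u$,*

$$\exp\big(1+\mathbb E\log h(Z)\big)\ge\frac{\beta e^{-b/\beta}}{V_u(\pi)+b+e\beta}.\tag{2}$$

**Digressions.** A *digression* is a procedure that can start in any state and returns to that state after a random number $L$ of turns. Along the way it collects at least $B_u\ge0$ for rater $u$. At equilibrium, inserting a digression cannot be profitable at any time.

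**Lemma 4.2.** *Suppose $\nu(t+1)\ge\gamma\nu(t)$ for all $t$, where $\gamma\in(0,1)$. Suppose a digression satisfies, from every state,*

$$\mathbb EL\le\ell,\qquad\mathbb E\big[\gamma^L\mathbf 1\{B_u>z\}\big]\ge\kappa_ue^{-z/\beta_u}\quad\text{for all }u\text{ and }z\ge0,$$

*with $\kappa_u\ge0$ and $\beta_u>0$. Let $\pi$ be $\varepsilon$-Nash, and define $h_u$ using the mean $\beta_u$. Then every nondecreasing sequence $A(t)\in[0,A_{\max}]$ with $A(t)\bar\nu(t)\le1$ satisfies*

$$\mathbb E_u\big[\kappa_u\,\mathbb E[A(T)h_u(Z_T)]\big]\le\ell+\varepsilon A_{\max}.$$

**Proportional fairness.** Call the length *$K$-smooth*, for $K\ge1$, if $\nu(t+1)\ge(1-K/H)\nu(t)$ for all $t$. Define

$$\Gamma=\max\big\{1,\ eH\exp(\mathbb E\log\bar\nu(T))\big\}.$$

Smoothness gives $\nu(t)\le K/H$, so $\Gamma\le eK$. A geometric length has entropy $\log H+(H+1)\log(1+1/H)\ge1+\log H$, so it has $K=\Gamma=1$. The following is our main result.

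**Theorem 4.3.** *Let the length be $K$-smooth and let $\pi$ be $\varepsilon$-Nash. Then*

$$\mathbb E_u\left[\frac{(V_u(\pi')-\Delta)_+}{V_u(\pi)+\Delta}\right]\le\Gamma\tag{3}$$

*holds in each of the following cases, where $C$ is an absolute constant:*

*(a) $\pi'$ is $M$-steady and $\Delta=12K\big(\sqrt{(M+D+b)H}+\varepsilon^{1/4}H\big)$;*

*(b) $\pi'$ is any policy and $\Delta=CK\big(D^{1/3}H^{2/3}+\sqrt{bH}+\varepsilon^{1/4}H\big)$.*

*Proof sketch.* The digression plays $\pi'$ for a geometric number of turns with mean $m$, and then returns. By Lemma 3.2, rater $u$ receives a nearly exponential bonus with mean about $mg_u$. We apply Lemma 4.2 with $A\approx1/\bar\nu$. Jensen's inequality separates $A(T)$ from $h_u(Z_T)$, so we need no information about how the policy correlates reward with length. Lemma 4.1 then bounds the gain from rater $u$ below by about $Hmg_u/(\Gamma V_u(\pi))$. The average gain is at most about $m$, which gives (a). Part (b) follows from Lemma 3.1. ∎

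Suppose the length is geometric and all deterministic stationary policies are $M$-steady. Then the slack in (a) is valid against every policy. Indeed, every value vector is a convex combination of those of deterministic stationary policies [Puterman, 1994, §6.9], and the left side of (3) is convex in $V(\pi')$.

**Corollary 4.4.** *Suppose (3) holds for every $\pi'$.*

*(a) For every $\pi'$, we have $\prod_u(V_u(\pi)+\Delta)^{w_u}\ge\Gamma^{-1}\prod_u(V_u(\pi')-\Delta)_+^{w_u}$.*

*(b) For every $\pi'$, every group of total weight $w>0$ has a member with $V_u(\pi)\ge wV_u(\pi')/\Gamma-2\Delta$.*

*(c) If $\Gamma=1$ and $\delta=\Delta/\min_uV^\star_u\le\frac12$, then $\mathbb E_u|V_u(\pi)/V_u^\star-1|\le3\sqrt\delta$.*

Fix an MDP and a population in which every rater can receive positive reward. Then $V_u^\star\ge w_u\max_{\pi'}V_u(\pi')=\Omega(H)$. So, with geometric lengths, $V_u(\pi)/V_u^\star\to1$ as $H\to\infty$ for every rater and every choice of Nash policies.

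**Users who leave because of what is said.** The factor one survives when the agent influences the length.

**Corollary 4.5.** *Suppose that after action $y$ in state $x$, and before any reward, the user leaves with probability $\lambda(x,y)$. Suppose the odds $\lambda/(1-\lambda)$ always lie in $[1/H,K/H]$. Then every $\varepsilon$-Nash policy satisfies (3) against every policy, with $\Gamma=1$ and*

$$\Delta=O\big((KD)^{1/3}H^{2/3}+\sqrt{bH}+\varepsilon^{1/4}H\big).$$

**MTPO.** These guarantees apply to the iterates of the algorithm of Shani et al. [2024].

**Corollary 4.6.** *Let $0<\varepsilon\le\frac14$ and $\Pr[T>n]\le\varepsilon$. Let the reference policy give every action probability at least $\mu_{\min}\in(0,1)$. Run tabular MTPO on transcripts truncated at $n$ turns, with regularization $\alpha=\varepsilon/(n\log(1/\mu_{\min}))$. Every iterate after the first $O(n^3\log^2(1/\mu_{\min})/\varepsilon^4)$ is $4\varepsilon$-Nash, so Theorem 4.3 applies to it.*

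## 5 Dependence on the Horizon

**A shared reward.** When the raters agree, the natural benchmark is the optimal value $V^\star$. Random length helps here too. All proofs for this section are in Appendix C.

**Theorem 5.1.** *Suppose all raters have the same reward, with possibly different noise laws, and let $\pi$ be Nash.*

*(a) If the length is geometric, then $V^\star-V(\pi)\le3(D+b)+2$.*

*(b) If $T=H$ is fixed, then $V^\star-V(\pi)\le180\big((D+1)\sqrt H+b\big)$. For every fixed $b$, there are instances with one state and two actions in which every Nash policy loses $\Omega(\sqrt H)$.*

**Different rewards.** The bounded loss in (a) does not extend to populations. The exponent $1/2$ in Theorem 4.3(a) is optimal.

**Theorem 5.2.** *For all large $H$, there is an instance with geometric length, one state, two actions, three raters and $b\le1$ with the following property. There is a $0$-steady policy $\pi'$ against which no Nash policy satisfies (3) unless $\Delta=\Omega(\sqrt{H/\log H})$.*

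**Limitations.** The guarantees concern expected rewards, and they are informative only when conversations are long compared with $D$ and $b$. Some ability to recover is necessary: if the first action permanently selects which rater is served, the majority again takes everything. Rewards must be additive and nonnegative, so the empty conversation is the disagreement point. The result for MTPO assumes exact updates and weak regularization. We do not know whether the exponent $2/3$ in Theorem 4.3(b) can be lowered to $1/2$.

# Appendix

## A Proofs for Section 3

### A.1 Approximation by steady policies (proof of Lemma 3.1)

Let $J$ have the law $\Pr[J=j]=\Pr[T>j]/H$ for $j\ge0$. Then $V_u(\pi')/H$ is the expected reward of $\pi'$ in turn $J+1$. The probabilities of $J$ are nonincreasing and at most $1/H$. Hence the total variation distance between $J$ and $J+i$ is at most $i/H$.

The new policy first travels to $x_1$ and then repeats the following cycle.

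1. Privately sample $J$ and a simulated history of $J$ turns of $\pi'$.
2. Travel to the last state of that history.
3. Continue $\pi'$ from that history for $k$ real turns.
4. Travel back to $x_1$.

The cycles are i.i.d. A cycle has expected length at most $k+2D$ and expected reward at least $k(V_u(\pi')-k)/H$. Let $g_u\in[0,1]$ be the ratio of its expected reward to its expected length. This ratio satisfies the claimed bound.

Let $U_t$ be the expected sum of $r_u-g_u$ over the rest of the current cycle, given the first $t$ turns and the private samples used in them. Set $U_t=0$ between cycles, and treat the initial trip as the end of a cycle. Then $|U_t|\le k+2D$. A full cycle contributes zero in expectation, so $R_u(t)-tg_u+U_t$ is a martingale. This gives the steadiness inequality with $M=2(k+2D)$, and averaging over the private samples preserves it. ∎

### A.2 Exponential tails (proof of Lemma 3.2)

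This is a standard mean-residual-life argument. Put $I(z)=\mathbb E(R_u(N)-z)_+$, and let $\tau$ be the first $t$ with $R_u(t)>z$. The event $R_u(N)>z$ is the event $N\ge\tau$. Given this event and the first $\tau$ turns, $N-\tau$ has the law of $N$. The overshoot $R_u(\tau)-z$ lies in $(0,1]$. Therefore

$$\beta\Pr[R_u(N)>z]\le I(z)\le(\beta+M+1)\Pr[R_u(N)>z].$$

Almost everywhere, $I'(z)=-\Pr[R_u(N)>z]\ge-I(z)/\beta$. Since $I(0)\ge\beta$, we get $I(z)\ge\beta e^{-z/\beta}$. The right inequality finishes the proof. ∎

## B Proofs for Section 4

### B.1 The entropy inequality (proof of Lemma 4.1)

For (1), rescale so that $\beta=1$. Let $z(\omega)$, for $\omega\in(0,1)$, be the quantile function of $Z$, and set

$$\Phi(\omega)=\int_\omega^1e^{-z(\omega')}\,d\omega'.$$

The function $\log\Phi$ is integrable, because

$$\log\tfrac{1-\omega}2-z\big(\tfrac{1+\omega}2\big)\le\log\Phi(\omega)\le-z(\omega).$$

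If $z(\omega)$ is not an atom of $Z$, then $h(z(\omega))=e^{z(\omega)}\Phi(\omega)$. At an atom, $h$ is the average of this expression over the corresponding interval, on which $\Phi$ is affine. Jensen's inequality thus gives

$$\mathbb E\log h(Z)\ge\mathbb EZ+\int_0^1\log\Phi.\tag{4}$$

Let $W=Z-B$. Its density is $q(v)=e^v\Phi(\omega_v)$, where $\omega_v=\Pr[Z\le v]$. The function $\Phi\log\Phi-\Phi$ vanishes at $1$ and has derivative $-e^{-z}\log\Phi$. Hence

$$\Phi(\omega_v)\log\Phi(\omega_v)-\Phi(\omega_v)=\int_0^1\mathbf 1\{z(\omega)>v\}\,e^{-z(\omega)}\log\Phi(\omega)\,d\omega.$$

Multiply by $e^v$ and integrate over $v\in\mathbb R$. By Fubini's theorem,

$$\mathbb E\log q(W)-\mathbb EW-1=\int_0^1\log\Phi.$$

Since $\mathbb EW+1=\mathbb EZ$, the right side of (4) equals $\mathbb E\log q(W)$. By Gibbs' inequality, this is at least $\mathbb E\log f(W)$. This proves (1).

For (2), return to general $\beta$ and take any $a>V_u(\pi)+b$. Use the density

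$$f(v)=\frac1{a+e\beta}\begin{cases}e^{-v/a},&v\ge0,\\ e^{1+v/\beta},&v<0.\end{cases}$$

Write $v_-=\max\{-v,0\}$. Memorylessness of $B$ gives

$$\mathbb EW_-=\beta\Pr[W<0]+\mathbb EZ_-.\tag{5}$$

Consequently,

$$\mathbb E\log f(W)=-\log(a+e\beta)-\mathbb EW_+/a-\mathbb EZ_-/\beta.$$

Rewards are nonnegative, so $\mathbb EZ_-\le b$. Also $\mathbb EW_+\le\mathbb EZ_+\le a$. Substitute these bounds in (1) and let $a$ decrease to $V_u(\pi)+b$. ∎

### B.2 The digression inequality (proof of Lemma 4.2)

Fix $t\ge0$. Let $\pi^t$ follow $\pi$ for $t$ turns, perform the digression, and then resume $\pi$ with the digression deleted from the history. The turns outside the digression form a run of $\pi$, with scores $Z_0,Z_1,\dots$. Given the first $t$ turns, this run is independent of $(L,B_u)$.

Fix a rater. Let $S$ be the number of turns outside the digression among the first $T$. Thus $S=T$ if $T\le t$, and $S=\max\{t,T-L\}$ otherwise. The score of $\pi^t$ is at least $Z_S+B_u\mathbf 1\{T\ge t+L\}$. So its winning probability against $\pi$, minus $\frac12$, is at least

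$$\mathbb E\Big[\mathbf 1\{T\ge t+L\}\big(F(Z_S+B_u)-F(Z_S)\big)\Big]-\mathbb E\big[F(Z_T)-F(Z_S)\big].$$

*The gain.* For an independent copy $Z'$ of $Z$ and any $a\ge0$,

$$F(z+a)-F(z)\ge\mathbb E\Big[\mathbf 1\{a>Z'-z\}\big(\mathbf 1\{Z'>z\}+\tfrac12\mathbf 1\{Z'=z\}\big)\Big].\tag{6}$$

The tail assumption therefore gives $\mathbb E[\gamma^L(F(z+B_u)-F(z))]\ge\kappa_uh_u(z)$ from every state. Since $\nu(s+L)\ge\gamma^L\nu(s)$, the first term is

$$\sum_{s\ge t}\mathbb E\big[\nu(s+L)\big(F(Z_s+B_u)-F(Z_s)\big)\big]\ge\kappa_u\sum_{s\ge t}\nu(s)\,\mathbb Eh_u(Z_s).$$

*The loss.* The increments $F(Z_{j+1})-F(Z_j)$ are nonnegative. Their expectations $d_{u,j}$ sum to at most one. Moreover,

$$F(Z_T)-F(Z_S)=\sum_{j\ge t}\big(F(Z_{j+1})-F(Z_j)\big)\mathbf 1\{j<T\le j+L\}.$$

Given $L$, the indicator has mean at most $L\bar\nu(j)$. By conditional independence, the second term is at most $\ell\sum_{j\ge t}\bar\nu(j)d_{u,j}$.

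*Summing over insertion times.* Since $\pi$ is $\varepsilon$-Nash, for every $t$,

$$\mathbb E_u\Big[\kappa_u\sum_{s\ge t}\nu(s)\,\mathbb Eh_u(Z_s)\Big]\le\ell\,\mathbb E_u\sum_{j\ge t}\bar\nu(j)d_{u,j}+\varepsilon.$$

Multiply by $A(t)-A(t-1)\ge0$, with $A(-1)=0$, and sum over $t$. The left side becomes the expression in the lemma. The right side is at most

$$\ell\,\mathbb E_u\sum_jA(j)\bar\nu(j)d_{u,j}+\varepsilon A_{\max}\le\ell+\varepsilon A_{\max}.\qquad∎$$

### B.3 Proportional fairness (proof of Theorem 4.3)

**Part (a).** Set

$$\theta=\sqrt{(M+D+b)/H}+\varepsilon^{1/4},\qquad m=\theta H,\qquad\rho=K\theta,\qquad\gamma=1-K/H.$$

Then $\Delta=12\rho H$. We may assume $\rho<1/12$, since otherwise the left side of (3) is zero. We will use

$$1\le M+D+b\le\theta m,\qquad m(1-\gamma)=\rho,\qquad1-\gamma\le D(1-\gamma)\le\rho.$$

*The digression.* Play $\pi'$ for $N$ turns, where $N$ is geometric with mean $m$. Then travel back to the starting state. Let $B_u$ be the reward of the $N$ turns. We may take $\ell=m+D$.

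We have $\mathbb E\gamma^N=1/(1+\rho)$. Reweighting the law of $N$ by $\gamma^N$ gives a geometric law with mean

$$n=\frac{m\gamma}{1+\rho}\in[m(1-2\rho),\,m].$$

Given the $N$ turns, the return trip contributes a factor at least $1-D(1-\gamma)\ge1-\rho$ to the expectation of $\gamma^L$.

If $g_u\le5\rho$, set $\kappa_u=0$. Otherwise set $\beta_u=ng_u-M$, which lies in $(0,m]$. Apply Lemma 3.2 to the reweighted law, with an interval of width $2M$. It shows that the assumption of Lemma 4.2 holds with

$$\kappa_u=(1-2\rho)\frac{\beta_u}{\beta_u+2M+1}.$$

For these raters,

$$\kappa_u\beta_ue^{-b/\beta_u}\ge(1-2\rho)(\beta_u-2M-1-b)\ge(1-2\rho)\,m\,(g_u-5\rho).\tag{7}$$

*The weights.* Let $A(t)=\min\{1/\bar\nu(t),\,H/\theta^2\}$. The right side of Lemma 4.2 is then at most

$$m+D+\varepsilon H/\theta^2\le m(1+2\theta).$$

For $s\ge0$ we have $(\log a)_+\le s+ae^{-s-1}$. Taking $s=\theta t/H$ gives

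$$\sum_t\nu(t)\Big(\log\frac{\theta^2}{H\bar\nu(t)}\Big)_+\le\theta+\frac{\theta^2}{eH}\Big(1+\frac H\theta\Big)\le2\theta.$$

Thus $\mathbb E\log A(T)\ge\log(eH/\Gamma)-2\theta$. By Jensen's inequality and (2),

$$\mathbb E[A(T)h_u(Z_T)]\ge\exp\big(\mathbb E\log A(T)+\mathbb E\log h_u(Z_T)\big)\ge\frac{He^{-2\theta}}{\Gamma}\cdot\frac{\beta_ue^{-b/\beta_u}}{V_u(\pi)+b+em}.$$

*Conclusion.* Combine this bound with (7) and Lemma 4.2. We have $(1-2\rho)e^{-2\theta}/(1+2\theta)\ge1-6\rho$ and $b+em\le4\rho H$. Hence

$$\mathbb E_u\left[\frac{H(g_u-11\rho)_+}{V_u(\pi)+4\rho H}\right]\le\Gamma.$$

Finally, $V_u(\pi')\le Hg_u+M\le H(g_u+\rho)$. This proves (a).

**Part (b).** We may assume $D\le H$. Apply Lemma 3.1 with $k=\lceil D^{2/3}H^{1/3}\rceil\ge D$. It gives an $M$-steady policy $\pi''$ with $M\le6k$ and

$$V_u(\pi'')\ge V_u(\pi')-7k-2DH/k\qquad\text{for all }u.$$

Now apply (a) to $\pi''$. Each of $k$, $DH/k$ and $\sqrt{kH}$ is $O(D^{1/3}H^{2/3})$. ∎

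### B.4 Consequences (proofs of Corollaries 4.4–4.6)

**Corollary 4.4.** Part (a) is the weighted AM–GM inequality applied to (3). For (b), some member of the group has ratio at most $\Gamma/w$ in (3), and we rearrange.

For (c), put $a_u=(V_u(\pi)+\Delta)/V^\star_u$. Proportional fairness of $V^\star$ gives $\mathbb E_ua_u\le1+\delta$. Inequality (3) against $V^\star$ gives $\mathbb E_u[1/a_u]\le1/(1-\delta)\le1+2\delta$. Therefore $\mathbb E_u[(a_u-1)^2/a_u]\le3\delta$. By Cauchy–Schwarz,

$$\mathbb E_u|V_u(\pi)/V_u^\star-1|\le\delta+\sqrt{3\delta(1+\delta)}\le3\sqrt\delta.\qquad∎$$

**Corollary 4.5.** We construct an equivalent MDP with geometric length of mean $3H$. In it, choosing $y$ in $x$ leads to a waiting state $(x,y)$, where actions are ignored. Each subsequent turn completes the original transition, and pays its rewards, with probability $q(x,y)$. Otherwise the turn pays nothing and the process keeps waiting.

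The probability of completing the transition before the conversation ends is

$$\frac{3H}{3H+1}\cdot\frac{3H}{3H+1/q}.$$

At $q=1$ this is at least $H/(H+1)\ge1-\lambda$. So we can choose $q$ to make it equal to $1-\lambda(x,y)$, and this choice has $1/q\le3H\lambda/(1-\lambda)\le3K$. The new diameter is therefore $O(KD)$.

Conditional on completion, the waiting times can be simulated with private randomness. Hence the two models have the same achievable laws of reward vectors, and an $\varepsilon$-Nash policy remains $\varepsilon$-Nash. Apply Theorem 4.3(b) for geometric length. ∎

**Corollary 4.6.** The truncated process is a finite-horizon MDP whose states are transcripts, and in which actions are ignored after the user leaves. Let $\pi_\alpha$ be its regularized equilibrium. Theorem 4.2 of Shani et al. [2024] states that, with step sizes $2/(\alpha(i+2))$, the iterates satisfy

$$\mathrm{KL}(\pi_\alpha\|\pi_i)\le\frac{32n\,\mathbb Q^2}{\alpha^2(i+1)},\qquad\mathbb Q\le\max\{4\alpha n\log(1/\mu_{\min}),1\}.$$

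Here KL is the divergence between laws of trajectories. By Pinsker's inequality, the total variation distance is at most $\varepsilon$ after the stated number of iterations.

Every policy is within KL divergence $n\log(1/\mu_{\min})$ of the reference. So $\pi_\alpha$ is $\varepsilon$-Nash in the truncated game, and $\pi_i$ is $2\varepsilon$-Nash there. Extend $\pi_i$ arbitrarily beyond $n$ turns. Truncation changes any winning probability by at most $2\varepsilon$. ∎

## C Proofs for Section 5

### C.1 Shared reward, geometric length (proof of Theorem 5.1(a))

In this proof, expectations include the draw of the rater, and $\gamma=H/(H+1)$.

Let $v(x)\le H$ be the optimal value from state $x$. Traveling from $x$ to $x'$ and then acting optimally shows that

$$v(x)\ge(1-D(1-\gamma))\,v(x')\ge v(x')-D.$$

Put $\beta=\min_xv(x)\ge V^\star-D$. If $\beta=0$, the claim is immediate. Otherwise let $\kappa=\beta/(\beta+D+1)$. By Lemma 3.2, from any state, a stationary optimal policy collects more than $z$ with probability at least $\kappa e^{-z/\beta}$.

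Define $h$ with mean $\beta$. Put $\phi_t=\mathbb EF(Z_t)$ and $d_t=\phi_{t+1}-\phi_t$. Consider following $\pi$ for $t$ turns and acting optimally afterwards. This deviation is not profitable, so (6) gives

$$\kappa\,\mathbb Eh(Z_t)\le\sum_{j\ge t}\gamma^{j+1-t}d_j.\tag{8}$$

Also $\sum_j\gamma^{j+1}d_j=\mathbb EF(Z_T)-\phi_0=\frac12-\phi_0$. Let $W=Z-B$. We use (8) twice.

First, summing (8) over $t$ gives

$$\kappa\sum_t\mathbb Eh(Z_t)\le H\sum_j(1-\gamma^{j+1})d_j\le H/2.$$

On the other hand, apply Jensen's inequality and (1) with $f(v)=e^{-|v|/\beta}/(2\beta)$. Since $T$ has entropy at least $1+\log H$,

$$\sum_t\mathbb Eh(Z_t)=\mathbb E\frac{h(Z_T)}{\nu(T)}\ge\frac H2\exp\big(1-\mathbb E|W|/\beta\big).$$

Hence $\mathbb E|W|\ge\beta(1+\log\kappa)\ge\beta-D-1$.

Second, (8) at $t=0$ gives $\kappa(\phi_0+\mathbb Eh(Z_0))\le\frac12$. The bracket equals $\Pr[Z<B+\zeta']$, where $\zeta'$ is a fresh noise draw. The density of $B$ is at most $1/\beta$, so

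$$\Pr[W<0]\le\frac1{2\kappa}+\frac b\beta.$$

Using (5) and $\mathbb EZ_-\le\mathbb E\zeta_-$,

$$\mathbb E|W|=\mathbb EW+2\mathbb EW_-\le V(\pi)-\beta+\mathbb E|\zeta|+2\beta\Pr[W<0]\le V(\pi)+D+1+3b.$$

The two bounds give $V(\pi)\ge\beta-2D-2-3b\ge V^\star-3(D+b)-2$. ∎

### C.2 Shared reward, fixed length (proof of Theorem 5.1(b))

**Upper bound.** Let $v_n(x)$ be the optimal value with $n$ turns left. Each turn spent traveling costs at most one, so $|v_n(x)-v_n(x')|\le D$. The gap in turn $t$ is

$$v_{H-t+1}(x_t)-\mathbb E[r_t+v_{H-t}(x_{t+1})\mid x_t,y_t]\in[0,D+1].$$

Let $G$ be the sum of the gaps, so that $\mathbb EG=V^\star-V(\pi)$. Under any policy, the score equals $V^\star-G+\Xi$. Here $\Xi$ is the noise plus a martingale with increments bounded by $D+1$. Put $\sigma=(D+1)\sqrt H+b$. The inequalities of Azuma and Markov give

$$\Pr[|\Xi|\ge j\sigma]\le2e^{-j^2/2}+e^{1-j}\le7e^{-j}.$$

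Fix $L>0$ and $k=j\sigma$ with $j\ge1$. Consider following $\pi$ until the accumulated gap reaches $L$, and acting optimally afterwards. Couple its score $Z^L$ with $Z$ so that the two agree on $\{G<L\}$. On $\{G\ge L\}$, its total gap lies in $[L,L+k]$.

Let $(Z',G')$ come from an independent run of $\pi$, scored by the same rater. By symmetry, $\mathbb E[\mathbf 1\{G\ge L,G'\ge L\}\operatorname{sgn}(Z-Z')]=0$. The Nash property therefore implies

$$\mathbb E[\mathbf 1\{G\ge L\}\Psi]\le0,\qquad\Psi=\operatorname{sgn}(Z^L-Z')-\mathbf 1\{G'<L\}\operatorname{sgn}(Z-Z').$$

Always $\Psi\ge-2$. Suppose $G\ge L$ and all three variables $\Xi$ are smaller than $k$ in absolute value. Then $\Psi=0$ if $G'<L-2k$, and $\Psi=1$ if $G'\ge L+3k$. The condition on the variables $\Xi$ fails with probability at most $21e^{-j}$, and its failure lowers these bounds by at most $3$. With $Q(L)=\Pr[G\ge L]$, we obtain

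$$Q(L)\big(3Q(L+3k)-2Q(L-2k)\big)\le63e^{-j}.\tag{9}$$

Set $L_0=0$ and $L_{i+1}=L_i+5(i+6)\sigma$. We claim that $Q(L_i)\le(3/4)^i$. Suppose this holds at $i$ and fails at $i+1$. Take $j=i+6$ and $L=L_i+2k$. The left side of (9) then exceeds $\frac3{16}(9/16)^i>63e^{-i-6}$, a contradiction. Consequently,

$$\mathbb EG\le\sum_{i\ge0}5(i+6)\sigma(3/4)^i=180\sigma.$$

**Lower bound.** A safe action pays $\frac12$. A risky action pays a Bernoulli reward with mean $\frac12-H^{-1/2}$.

Suppose that along some sequence $H\to\infty$, Nash policies lose $o(\sqrt H)$. Their expected number of risky turns is then $o(H)$. So the martingale part of their reward has variance $o(H)$, and their score is $H/2+o(\sqrt H)$ in probability.

Let a challenger play the risky action until $R(t)-t/2\ge c\sqrt H$, and the safe action afterwards. By Donsker's theorem, it reaches this level with probability tending to

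$$\Pr\Big[\max_{s\le1}\big(\tfrac12\mathcal B_s-s\big)\ge c\Big],$$

where $\mathcal B$ is a standard Brownian motion. For small $c>0$ this exceeds $\frac12$, which contradicts the Nash property. ∎

### C.3 Tightness for populations (proof of Theorem 5.2)

**The instance.** Put

$$\gamma=\frac H{H+1},\qquad\lambda=\log\frac1\gamma\in\Big[\frac1{H+1},\frac1H\Big],\qquad\eta=\frac{c_0}{\log H},\qquad\rho=\frac4{\sqrt{\eta(H+1)}},$$

where $c_0$ is a small absolute constant. For a conversation with action counts $N_1,N_2$, write $s=\lambda T$ and $\xi=\lambda(N_1-N_2)$.

Raters 1 and 2 are noiseless, have weight $\eta/2$ each, and receive rewards $\mathbf 1\{y=1\}$ and $\mathbf 1\{y=2\}$. Rater 3 has weight $1-\eta$, reward $1-\iota\mathbf 1\{y=2\}$, and Gumbel noise of scale $\iota\rho/(4\lambda)$.

When the lengths agree, rater 3 prefers the first conversation with probability $\frac12+\frac12\tanh((\xi-\xi')/\rho)$. When they differ, this rater prefers the longer one with probability tending to one as $\iota\to0$. The convergence is uniform over conversations of given lengths. By dominated convergence, we can fix $\iota\le1/H$ so small that $b\le1$, and that always preferring the longer conversation would change any winning probability by at most $\eta/H$.

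Let $a\in(0,1)$ solve

$$\eta a=\frac{(1-\eta)(1-a^2)}{2\rho(H+1)}.$$

For large $H$ we have $a=(1+o(1))/(8\sqrt{\eta H})\le\frac12$. Let $\pi_a$ be a deterministic policy that keeps $N_1$ within one of $(1+a)t/2$ after every $t$ turns.

**Every Nash policy is close to $\pi_a$.** For a conversation of a Nash policy $\pi$, set $v=(\xi-as)/(1-a^2)$. Then

$$\frac{2\lambda N_1}{1+a}=s+(1-a)v,\qquad\frac{2\lambda N_2}{1-a}=s-(1+a)v.$$

To beat or tie $\pi_a$ for rater 1, the opponent's length must satisfy $T'\le2(N_1+1)/(1+a)$, and similarly for rater 2. Also $\Pr[T'\le t]\le1-e^{-\lambda(t+1)}$ for real $t\ge0$. So the winning probability, averaged over raters 1 and 2, is at most

$$1-e^{-s}\psi(v)+5\lambda,\qquad\psi(v)=\tfrac12\big(e^{-(1-a)v}+e^{(1+a)v}\big).$$

We have $\psi(0)=1$, $\psi'(0)=a$ and $\psi''\ge\frac18$. Moreover $\mathbb Ee^{-s}=1/(1+\gamma)\ge\frac12$. Thus these two raters contribute to $\mathcal P(\pi\succ\pi_a)-\frac12$ at most

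$$5\eta/H-\eta\,\mathbb E\big[e^{-s}(av+v^2/16)\big].$$

For rater 3, comparisons of unequal lengths cancel by symmetry, up to the error $\eta/H$. Given $T$, the lengths agree with probability $e^{-s}/(H+1)$, and in that case $|\xi'-as|\le2\lambda$. The function $\tanh$ is 1-Lipschitz and satisfies $\tanh x\le x+x^2$. So rater 3 contributes at most

$$\frac\eta H+\frac{1-\eta}{2(H+1)}\,\mathbb E\Big[e^{-s}\Big(\frac{(1-a^2)v}\rho+\frac{v^2}{\rho^2}+\frac{2\lambda}\rho\Big)\Big].$$

The linear terms cancel by the choice of $a$. The choice of $\rho$ then gives, for large $H$,

$$0\le\mathcal P(\pi\succ\pi_a)-\tfrac12\le\frac{7\eta}H-\frac\eta{32}\,\mathbb E[e^{-s}v^2].$$

Hence $\mathbb E[e^{-s}v^2]\le224/H$.

We have $\mathbb E[e^s\mathbf 1\{s\le\log H\}]\le1+\log H$. Since $|v|\le2s$, we also have $\mathbb E[|v|\mathbf 1\{s>\log H\}]=O(\log H/H)$. Cauchy–Schwarz therefore gives $\mathbb E|v|=O(\sqrt{\log H/H})$, with a constant that does not depend on $c_0$. Since $\mathbb Es\ge\frac12$, a sufficiently small $c_0$ ensures

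$$\mathbb E\xi\ge a\,\mathbb Es-\mathbb E|v|\ge a/4.$$

**The violation.** We have $V_1(\pi)+V_2(\pi)=H$ and $V_1(\pi)-V_2(\pi)=\mathbb E\xi/\lambda\ge aH/4$. So $V_2(\pi)\le H(1-a/4)/2$.

Let $\pi'$ always play action 2. This policy is $0$-steady, with $V_2(\pi')=H$ and $V_3(\pi')\ge H-1$, while $V_3(\pi)\le H$. For $\Delta=dH$ with $d\le\frac12$, the left side of (3) is at least

$$\eta\,\frac{1-d}{1-a/4+2d}+(1-\eta)\frac{1-1/H-d}{1+d}\ge1+\frac{\eta a}4-4d-\frac1H.$$

Thus (3) requires $\Delta\ge\eta aH/16-\frac14=\Omega(\sqrt{H/\log H})$. ∎
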